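# Posterior limit laws on the identified region of nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the quasi-posterior of Liao and Jiang (2011) for a partially identified nonparametric instrumental regression, built from $K$ cellwise moment conditions and nonshrinking normal priors on $q$ sieve coefficients. We ask how the posterior distributes itself over the identified region. For large sieves the answer depends on $c=\lim K/q$ and has a phase transition at $c=1$. If $c=0$, the limit is the prior conditioned on the identified region. If $0<c<1$, it is that law tilted by a weighted least squares criterion, and its variance is of order $1-c$. If $c>1$, it is a point mass. The weights solve an integral equation of matrix scaling type. In balanced designs the limiting mean moves linearly in $c$ from the minimum norm solution to the least squares solution. No lower bound on the singular values of the operator and no link condition is needed. Finally, we show that a uniform prior on the sieve dimension selects the degenerate phase.

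## 1. Introduction

The model of this paper is the nonparametric instrumental variable regression
$$
Y=g_0(X)+\varepsilon,\qquad E(\varepsilon\mid W)=0,\tag{1.1}
$$
with $X\in[0,1]^{d_x}$, $W\in[0,1]^d$ and $g_0\in L^2(X)$. The data are $n$ independent copies of $(Y,X,W)$. Let $Tg=E(g(X)\mid W)$, and let $\mathcal N$ be the null space of $T$. The data determine only the identified region
$$
\Theta_I=g_0+\mathcal N,
$$
which is the zero set of the risk $G(g)=\|T(g-g_0)\|^2$. This region is often large.

**Example 1.1 (Linear dependence).** Let $(X,W)$ have density $1+\theta(2x-1)(2w-1)$ on $[0,1]^2$, with $0<\theta<1$. Then $\mathcal N$ consists of all functions orthogonal to $1$ and $x$.

**Example 1.2 (An instrument for dispersion).** If the law of a scalar $X$ given $W$ is symmetric about $1/2$, then $\mathcal N$ contains every function that is odd about $1/2$.

Liao and Jiang (2011) divide the support of $W$ into $K$ cells, form a limited information likelihood from the $K$ resulting moments, and put a prior on $q$ sieve coefficients. For slowly growing $q$, they prove that the posterior enters every neighborhood of $\Theta_I$. They do not ask where on $\Theta_I$ it goes. Their theorem for the normal prior requires point identification, and their Remark 4.1 explains that under partial identification their link condition generally requires the eigenbasis of $T^*T$. Later work gives rates and Bernstein–von Mises theorems in identified models; see Kato (2013) for sieve priors and Kankanala (2025) for Gaussian process priors.

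Three other literatures suggest three different answers to our question. In finite-dimensional models, the limiting posterior or quasi-posterior is governed by the prior on the identified region [Poirier (1998), Moon and Schorfheide (2012), Jiang (2017)]. Regularized estimators converge to the minimum norm solution [Babii and Florens (2017), Bennett et al. (2023)],
$$
g_{\min}=\arg\min_{g\in\Theta_I}\|g\|.
$$
With many moments, the variance of the moments enters the criterion and pulls estimators toward least squares [Phillips (1989), Bekker (1994), Han and Phillips (2006)]. This suggests
$$
g_{\rm LS}=\arg\min_{g\in\Theta_I}E(Y-g(X))^2 .
$$

This paper shows that all three belong to one limit law. Suppose the coefficients have independent $N(0,\sigma^2)$ priors and $K/q\to c$. For uniform $X$ and $W$ and a large trigonometric or histogram sieve, the finite-dimensional distributions of the posterior converge to those of
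$$
N\big((1-c)g_{\min}+c\,g_{\rm LS},\ (1-c)\sigma^2P_{\mathcal N}\big)\quad\text{if }c<1,
\qquad \delta_{g_{\rm LS}}\quad\text{if }c>1,\tag{1.2}
$$
where $P_{\mathcal N}$ is the orthogonal projection on $\mathcal N$. For general designs the threshold is the same, and the limit is determined by an integral equation. Thus a diverging number of moments need not produce spurious identification. When $c<1$, the posterior variance of a linear functional vanishes exactly when that functional is identified.

The endpoint $c=\infty$ is what the work on many moments predicts; the contribution here is the law for finite $c$. The factor $c$ in (1.2) also appears in ridgeless regression [Hastie et al. (2022)]. Our proof uses the method of deterministic equivalents, as in Hachem, Loubaton and Najim (2007), and a universality theorem of Brailovskaya and van Handel (2024). The matrix arising here has dependent entries and a mean of diverging norm, and this mean is what confines the limit to $\Theta_I$.

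Section 2 sets up the posterior and the assumptions. Section 3 gives the limit theorem and its consequences. Section 4 treats a random sieve dimension, and Section 5 concludes. Technical proofs are in the Appendix.

We write $\|\cdot\|$ for $L^2$, Euclidean and operator norms, and $a_n\succ b_n$ for $b_n=o(a_n)$. The letter $C$ denotes constants that do not depend on $n$.

## 2. The quasi-posterior

### 2.1. Sieve approximation and prior specification

Let $\mathcal H_n$ be spanned by $q=q_n$ orthonormal functions $\phi_1,\dots,\phi_q\in L^2(X)$, which may depend on $n$. We identify $g_b=\sum_l b_l\phi_l$ with $b\in\mathbb R^q$. Matrices acting on $\mathcal H_n$ are extended by zero to its orthogonal complement. The prior is $b\sim N(0,\sigma^2I_q)$, with $\sigma$ fixed.

For a bounded function $f$, let $\Phi(f)$ be the matrix with entries $E[f(X)\phi_l(X)\phi_{l'}(X)]$.

**Assumption 2.1.** (i) $\phi_1=1$ and $\sup_x\sum_{l\le q}\phi_l(x)^2\le Cq$.

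(ii) There is a probability measure $\kappa$ such that, for all continuous $f$ and continuous $u>0$,
$$
q^{-1}\operatorname{tr}\{\Phi(f)\Phi(u)^{-1}\}\to\int (f/u)\,d\kappa .
$$

The measure $\kappa$ records where the sieve places its degrees of freedom. Suppose $X$ is scalar with a continuous positive density. Then the assumption holds, with $\kappa$ the Lebesgue measure, for histograms with equal cells and for trigonometric polynomials. Indeed, the trace is unchanged by a linear change of basis. In the first case the matrices can be taken diagonal. In the second they can be taken Toeplitz, and (ii) is Szegő's limit theorem [Grenander and Szegő (1958)].

### 2.2. Limited information likelihood

Divide $[0,1]^d$ into $K=k_n^d$ equal cubes $R_j$, and let $n_j$ be the number of $W_i$ in $R_j$. Empty cells, which occur with probability tending to zero, are omitted. The likelihood of Liao and Jiang is
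$$
L(g)=\exp\Big\{-\frac12\sum_{j=1}^K\frac1{n_j}\Big(\sum_{W_i\in R_j}(Y_i-g(X_i))\Big)^2\Big\}.
$$

Put $m=\max(K,q)$. For a function $\xi$ of $(Y,X,W)$, define $z(\xi)\in\mathbb R^K$ by
$$
z(\xi)_j=(mn_j)^{-1/2}\sum_{W_i\in R_j}\xi_i .
$$
Let $y=z(Y)$, and let $D$ be the $K\times q$ matrix with columns $z(\phi_l)$. Then $L(g_b)=\exp(-m\|y-Db\|^2/2)$. For $t>0$ define
$$
\hat Q_t=t(t+D^TD)^{-1},\qquad S_t=(t+D^TD)^{-1}D^T,\qquad \hat g_t=S_ty .
$$
The posterior is $N(\hat g,\hat\Sigma)$, where
$$
\hat g=\hat g_{t_n},\qquad\hat\Sigma=\sigma^2\hat Q_{t_n},\qquad t_n=1/(\sigma^2m).
$$

### 2.3. Identification and ill-posedness

**Assumption 2.2.** Model (1.1) holds and $EY^2<\infty$. The instrument has a continuous positive density $f_W$ on $[0,1]^d$. The law of $(X,W)$ has a continuous density $p(x,w)$ with respect to the product of its marginals, and $0<\underline p\le p\le\bar p$.

Then $T$ is Hilbert–Schmidt. Let $\nu_1\ge\nu_2\ge\cdots\ge0$ be its singular values.

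**Assumption 2.3.** (i) $K,q\to\infty$, $q=o(n)$, $K\log^4n=o(n)$ and $K/q\to c\in[0,\infty]$.

(ii) For each $g\in\Theta_I$ there are $g_n^*\in\mathcal H_n$ with $\|g_n^*-g\|\to0$ and $nG(g_n^*)=o(m)$.

(iii) If $0<c<\infty$, then $n\nu_{\lceil\delta q\rceil}^2=o(q)$ for every $\delta>0$.

Conditions (ii) and (iii) require the sieve to be large enough, which is the reverse of the usual requirement. Section 3.4 verifies them from upper bounds on $T$ alone. The space $\mathcal N$ may have any dimension and need not be aligned with the basis.

## 3. Posterior limit theorem

### 3.1. The weight function

Let $\alpha=\min(c,1)$ and $\beta=\min(1,1/c)$, the limits of $K/m$ and $q/m$. For a continuous $\omega\ge0$ on $[0,1]^d$, write $\bar\omega(x)=\int p(x,w)\omega(w)\,dw$. Consider the equation
$$
\omega(w)\Big\{t+\beta\int\frac{p(x,w)}{s+\bar\omega(x)}\,\kappa(dx)\Big\}=\alpha\qquad\text{for all }w.\tag{3.1}
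$$
For $s=t=0$ and $c=1$, this is the problem of rescaling the kernel $p$ to have prescribed marginals [Sinkhorn (1964)].

**Lemma 3.1.** *Under Assumption 2.2, the following hold for continuous nonnegative solutions of (3.1).*

*(i) For $s=1$ and each $t>0$ there is exactly one solution $\omega^t$.*

*(ii) If $c<1$, there is exactly one solution $\omega_c$ for $(s,t)=(1,0)$, and $\omega^t\to\omega_c$ uniformly as $t\to0$.*

*(iii) If $c>1$, there is exactly one positive solution $\omega_c$ for $(s,t)=(0,1)$, and $t\omega^t\to\omega_c$ uniformly as $t\to0$.*

*(iv) If $c\ge1$, then $\min_x\bar\omega^t(x)\to\infty$ as $t\to0$.*

Define a weighted residual variance and an operator on $L^2(X)$ by
$$
V_\omega(g)=\int E[(Y-g(X))^2\mid W=w]\,\omega(w)\,dw,
$$
$$
Q_\omega h=\arg\min_{g\in\mathcal N}\big\{E[(1+\bar\omega(X))g(X)^2]-2\langle h,g\rangle\big\}.
$$
The quadratic part of $V_\omega$ is $E[\bar\omega(X)g(X)^2]$, so the following minimizers exist and are unique:
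$$
\begin{aligned}
c<1:&\quad \mu_c=\arg\min_{g\in\Theta_I}\{\|g\|^2+V_{\omega_c}(g)\},&&\Sigma_c=\sigma^2Q_{\omega_c};\\
c>1:&\quad \mu_c=\arg\min_{g\in\Theta_I}V_{\omega_c}(g),&&\Sigma_c=0 .
\end{aligned}
$$
For $c<1$ and finite-dimensional $\mathcal N$, the law $N(\mu_c,\Sigma_c)$ has density on $\Theta_I$ proportional to
$$
\exp\{-\|g\|^2/(2\sigma^2)\}\,\exp\{-V_{\omega_c}(g)/(2\sigma^2)\}.
$$
For infinite-dimensional $\mathcal N$, it is the corresponding cylindrical Gaussian law. In every design, $\omega_0=0$ and $\omega_\infty=1$.

### 3.2. The limit law

The theorem rests on two lemmas, proved in the Appendix. The first treats a fixed $t$. The second allows $t$ to be replaced by $t_n$.

**Lemma 3.2.** *Let Assumptions 2.1–2.3 hold and fix $t>0$. Let $\mu^t$ minimize $\|g\|^2+V_{\omega^t}(g)$ over $\Theta_I$. For all $h,h'\in L^2(X)$,*
$$
\langle h,\hat g_t\rangle\to^p\langle h,\mu^t\rangle,\qquad
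\langle h,\hat Q_th'\rangle\to^p\langle h,Q_{\omega^t}h'\rangle .
$$

**Lemma 3.3.** *Let Assumptions 2.1(i), 2.2 and 2.3(i) hold with $c\ne1$. There is $\gamma>0$ such that, with probability tending to one, all $\min(K,q)$ singular values of $D$ are at least $\gamma$.*

**Theorem 3.1 (Posterior limit law).** *Let Assumptions 2.1–2.3 hold. If $c\ne1$, then $\|\hat g\|=O_p(1)$ and, for all $h,h'\in L^2(X)$,*
$$
\langle h,\hat g\rangle\to^p\langle h,\mu_c\rangle,\qquad
\langle h,\hat\Sigma h'\rangle\to^p\langle h,\Sigma_ch'\rangle .
$$
*Hence the posterior law of any finite set of continuous linear functionals converges in probability to its law under $N(\mu_c,\Sigma_c)$. If $c=1$, then $\langle h,\hat\Sigma h\rangle\to^p0$ for every $h$.*

*Proof.* Let $g_n^*$ approximate $g_0$ as in Assumption 2.3(ii). Then
$$
\hat g_t=g_n^*-\hat Q_tg_n^*+S_t(y-Dg_n^*),\tag{3.2}
$$
and $\|y-Dg_n^*\|^2=O_p(K/m)+o_p(1)$ by (A.2) below.

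Suppose $c\ne1$. On the event of Lemma 3.3, the singular value decomposition gives, for $t\ge t_n$,
$$
\|\hat Q_t-\hat Q_{t_n}\|\le t/\gamma^2,\qquad\|S_t-S_{t_n}\|\le t/\gamma^3,\qquad\|S_{t_n}\|\le1/\gamma .
$$
So $\|\hat g\|=O_p(1)$ and $\|\hat g-\hat g_t\|\le t\,O_p(1)$, uniformly in $t\geq t_n$. By Lemma 3.2, it remains to let $t\to0$ in $\mu^t$ and $Q_{\omega^t}$.

The minimizer of a uniformly positive definite quadratic on a closed affine space depends continuously on its coefficients. For $c<1$, Lemma 3.1(ii) therefore gives $\mu^t\to\mu_c$ and $Q_{\omega^t}\to Q_{\omega_c}$. For $c>1$, the function $\mu^t$ minimizes $t\|g\|^2+V_{t\omega^t}(g)$, so Lemma 3.1(iii) gives $\mu^t\to\mu_c$.

Finally, let $c\ge1$. We have $0\preceq\hat Q_{t_n}\preceq\hat Q_t$ for $t\ge t_n$. Also $\|Q_{\omega^t}\|\le1/(1+\min\bar\omega^t)\to0$ by Lemma 3.1(iv). So the posterior variances vanish. ∎

**Remark 3.1.** For $c\ne1$, the same limit law holds for the truncated normal prior of Liao and Jiang if $B_n^2\succ\log q$. That posterior is the present one conditioned on $\max_l|b_l|\le B_n$. This event has posterior probability tending to one, because $\|\hat g\|=O_p(1)$ and $\hat\Sigma\preceq\sigma^2I$.

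**Corollary 3.1 (Balanced designs).** *Under Assumptions 2.1–2.3, if $W$ is uniform and $\kappa$ is the law of $X$, then the limit is (1.2), whatever $p$ is.*

*Proof.* Here $\int p(x,w)\,dw=1$ for $\kappa$-almost all $x$, and $\int p(x,w)\kappa(dx)=1$. So $\omega_c=c/(1-c)$ for $c<1$, and $\omega_c=1-1/c$ for $c>1$. In the first case $Q_{\omega_c}=(1-c)P_{\mathcal N}$, and $\mu_c$ is the projection of $cE(Y\mid X)$ on $\Theta_I$. That projection is an affine map which sends $0$ to $g_{\min}$ and $E(Y\mid X)$ to $g_{\rm LS}$. In the second case $\mu_c=g_{\rm LS}$. ∎

**Example 3.1.** In Example 1.1, use a histogram sieve with $q\succ n^{1/3}$ and let Assumption 2.3(i) hold with $c\neq1$. Let $h$ be a unit vector orthogonal to $1$ and $x$. Every real value of $\langle h,g_0\rangle$ is compatible with the law of the data. Its posterior converges to
$$
N\big(\alpha\,E[Yh(X)],\ (1-\alpha)\sigma^2\big),\qquad\alpha=\min(c,1).
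$$
With one cell for every two coefficients, the posterior mean moves halfway to the endogenous regression coefficient and the prior variance is halved.

### 3.3. Linear functionals and risk consistency

The functional $\langle h,g_0\rangle$ is identified exactly when $P_{\mathcal N}h=0$ [Severini and Tripathi (2006)]. Put $\rho=\bar p/\underline p$.

**Corollary 3.2.** *Let Assumptions 2.1–2.3 hold with $c\ne1$.*

*(i) The posterior of every identified functional $\langle h,g_0\rangle$ is consistent.*

*(ii) If $c<1$, the limiting posterior variance satisfies*
$$
\rho^{-1}(1-c)\sigma^2\|P_{\mathcal N}h\|^2\le\langle h,\Sigma_ch\rangle\le\rho(1-c)\sigma^2\|P_{\mathcal N}h\|^2 .
$$

*(iii) For any Hilbert–Schmidt operator $J$ from $L^2(X)$ to a Hilbert space, the posterior law of $Jg_b$ converges in probability to $N(J\mu_c,J\Sigma_cJ^*)$ in the 2-Wasserstein distance. In particular, $E[G(g_b)\mid\text{data}]\to^p0$.*

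*(iv) If $c=0$, then $\|\hat g-g_{\min}\|\to^p0$.*

*Proof.* (i) We have $\mu_c\in\Theta_I$, and $\Sigma_c$ vanishes on $\mathcal N^\perp$.

(ii) Integrating (3.1) over $w$ gives $\int(1+\bar\omega_c)^{-1}d\kappa=1-c$. The ratio of any two values of $1+\bar\omega_c$ is at most $\rho$. So $(1+\bar\omega_c)^{-1}$ lies between $(1-c)/\rho$ and $\rho(1-c)$, and the definition of $Q_{\omega_c}$ gives the bounds.

(iii) For a finite-rank projection $P$, Theorem 3.1 applies to $JPg_b$. The remainder has posterior mean square at most $\|J(I-P)\|_{\rm HS}^2(\|\hat g\|^2+\sigma^2)$, and a similar bound holds for the limit. Let $P\uparrow I$. The last claim is the case $J=T$.

(iv) Any element of $\Theta_I$ can serve as $g_0$, so take $g_0=g_{\min}$ in (3.2). Then $\|\hat Q_{t_n}g_n^*\|^2\le\langle g_n^*,\hat Q_{t_n}g_n^*\rangle\to^p\|P_{\mathcal N}g_{\min}\|^2=0$. The last term of (3.2) vanishes because $K/m\to0$. ∎

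**Remark 3.2.** For $c<1$, the operator $J$ cannot be replaced by the identity, since $\hat\Sigma$ has the eigenvalue $\sigma^2$ with multiplicity at least $q-K$. We do not claim norm consistency of posterior draws in this phase.

### 3.4. Choice of tuning parameters

Let $P_l$ be the projection on the sieve of dimension $l$, and suppose $P_l\to I$ strongly. Then $\nu_{l+1}\le\|T(I-P_l)\|$, and
$$
G(P_lg)\le\|T(I-P_l)\|^2\,\|g-P_lg\|^2\qquad(g\in\Theta_I).
$$
Assumptions 2.3(ii) and (iii) therefore hold in each of the following cases:

1. $\|T(I-P_l)\|\le Cl^{-a}$ and $q\succ n^{1/(2a+1)}$;
2. $\|T(I-P_l)\|\le C\exp(-l^a)$ and $q\succ(\log n)^{1/a}$.

Since $\|T(I-P_l)\|\le\sup_w\|(I-P_l)p(\cdot,w)\|$, these bounds follow from smoothness of $p$. For scalar $X$, Lipschitz $p$ and histograms, case 1 holds with $a=1$. No smoothness of $g_0$ is used. The single choice $q\asymp n/\log^5n$ works for every $a>0$.

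## 4. Random sieve dimension

Liao and Jiang also propose a uniform prior on $q$, capped at a slowly growing value that depends on the ill-posedness. We now allow a cap so large that nearly all the prior mass may lie on $q>K$. The posterior nevertheless selects $c=\infty$.

Fix an orthonormal sequence $\phi_1,\phi_2,\dots$ satisfying Assumption 2.1(i) for every $q$. Let $q$ be uniform on $\{1,\dots,\bar q_n\}$, and let $b\mid q\sim N(0,\sigma^2I_q)$. Recall that $\mu_\infty$ minimizes $E[(Y-g(X))^2/f_W(W)]$ over $\Theta_I$.

**Theorem 4.1 (Random $q$).** *Let Assumption 2.2 hold, with $K\to\infty$, $K\log^4n=o(n)$ and $\log\bar q_n=o(K)$. Suppose there are $r_n\le\bar q_n$ and $g_n^*\in\operatorname{span}(\phi_1,\dots,\phi_{r_n})$ such that*
$$
r_n\log n=o(K),\qquad\|g_n^*-\mu_\infty\|\to0,\qquad nG(g_n^*)=o(K).
$$
*Then, for every $\delta>0$,*
$$
P\big(q\le K/\sqrt{\log K},\ \|g_b-\mu_\infty\|<\delta\mid\text{data}\big)\to^p1 .
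$$

For example, take $\bar q_n=n$ and $K\asymp n/\log^5n$. If the basis is complete and $\|T(I-P_l)\|\le Cl^{-a}$ for some $a>0$, the conditions hold with $r_n=\lceil\sqrt n\rceil$. In a point-identified model this gives norm consistency without knowledge of the ill-posedness. In a partially identified model, the posterior becomes certain of one element of $\Theta_I$, which need not be $g_0$.

## 5. Conclusion and discussion

For large sieves, the number of moments per coefficient determines what the quasi-posterior reports about unidentified features of $g_0$. With $q\succ K$, it reports the prior conditioned on the identified region. As $K/q$ increases, the posterior gives weight to a least squares fit that the model does not justify. From $K/q=1$ on, no posterior uncertainty about linear functionals remains. A researcher who wants the posterior to reveal a failure of identification should therefore take $q$ well above $K$, and should not choose $q$ from its posterior.

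At $c=1$ we have proved that the variances vanish, but we have not determined the posterior mean, since Lemma 3.3 is unavailable there. The results hold for each fixed distribution and give no rates. Thin-tail priors and nonlinear residual functions are not covered.

## Appendix: Technical proofs

### A.1. Conditioning on the cells

By Chernoff's bound, with probability tending to one,
$$
nP(W\in R_j)/2\le n_j\le2nP(W\in R_j)\qquad\text{for all }j.
$$
It suffices to prove each result conditionally on an arbitrary sequence of cell labels with this property. The observations are then independent, and those in cell $j$ have the law of $(Y,X,W)$ given $W\in R_j$. Write $E_j$ and $\operatorname{Var}_j$ for moments under that law. Expectations of sample quantities below are conditional on the labels. Expectations of a generic $(Y,X,W)$ keep their meaning.

Given $W\in R_j$, the variable $X$ has density $p_j(x)=E_jp(x,W)$ with respect to its marginal law. Hence
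$$
\underline p\operatorname{Var}(g(X))\le\operatorname{Var}_j(g(X))\le\bar p\operatorname{Var}(g(X)).\tag{A.1}
$$
Since $P(W\in R_j)\asymp1/K$,
$$
E\|z(\xi)\|^2=\frac1m\sum_j\{\operatorname{Var}_j\xi+n_j(E_j\xi)^2\}
\le\frac{CK}mE\xi^2+\frac{2n}m\|E(\xi\mid W)\|^2.\tag{A.2}
$$
Let $\Pi_K$ be the projection of $L^2(W)$ on cellwise constant functions, and let $\bar D=ED$. Then
$$
\frac n{2m}\|\Pi_KTg\|^2\le\|\bar Dg\|^2\le\frac{2n}m\|\Pi_KTg\|^2\qquad(g\in\mathcal H_n).\tag{A.3}
$$
Also $\|\Pi_KT-T\|\to0$, because $T$ is compact.

### A.2. Proof of Lemma 3.1

If $c=0$, all the solutions in question are zero. Assume $c>0$, and write $\mathcal B(\omega)$ for the expression in braces in (3.1).

For $s=1$ and $t>0$, the map $\omega\mapsto\alpha/\mathcal B(\omega)$ sends $\{0\le\omega\le\alpha/t\}$ continuously into an equicontinuous subset of itself. Schauder's theorem gives a solution.

For uniqueness in (i)–(iii), suppose $\omega,\omega'$ are solutions with $\theta=\max\omega'/\omega>1$. Then $s+\bar\omega'\le\theta(s+\bar\omega)$, strictly if $s>0$. In each case either $t>0$ or $s\beta>0$. So $\mathcal B(\omega')>\mathcal B(\omega)/\theta$, and $\omega'<\theta\omega$ everywhere. This is a contradiction, and uniqueness follows by symmetry.

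Every solution satisfies
$$
|\log\omega(w)-\log\omega(w')|\le\max_x|\log p(x,w)-\log p(x,w')|.\tag{A.4}
$$
Put $I_t=\int\omega^t\,dw$, so that $\underline pI_t\le\bar\omega^t\le\bar pI_t$. Integrating (3.1) gives
$$
\alpha=tI_t+\beta\int\frac{\bar\omega^t}{1+\bar\omega^t}\,d\kappa .
$$

If $c<1$, this keeps $I_t$ away from $0$ and $\infty$ as $t\to0$. By (A.4) and the Arzelà–Ascoli theorem, the $\omega^t$ are precompact. Their limit points solve the equation with $(s,t)=(1,0)$, which proves (ii).

If $c>1$, it gives $1-\beta\le tI_t\le1$. The function $t\omega^t$ solves (3.1) with parameters $(t,1)$, and the same argument proves (iii). In this case $I_t\to\infty$.

If $c=1$, it gives $tI_t\ge1/(1+\bar pI_t)$, so again $I_t\to\infty$. This proves (iv). ∎

### A.3. Proof of Lemma 3.2

Put $\eta=\sqrt t$. Fix a bounded $\xi$ with $E(\xi\mid W)=0$, and let $F=[D,z(\xi)]$, acting on $\mathcal H_n\oplus\mathbb R$. Its mean is $\bar F=[\bar D,0]$. Constants may depend on $t$ and $\xi$. Matrix error terms are in operator norm.

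We use the following fact. If $A,B\succeq\eta I$, then for any $M$,
$$
\left\|\begin{pmatrix}A&M\\M^T&-B\end{pmatrix}^{-1}\right\|\le\frac1\eta.\tag{A.5}
$$
To see this, apply the block matrix to $(v_1,v_2)$ and take the inner product with $(v_1,-v_2)$.

**Step 1: an equation for the expected inverse.** Define
$$
H=\begin{pmatrix}\eta I&F\\F^T&-\eta I\end{pmatrix}=EH+\sum_{i=1}^nZ_i,\qquad U=H^{-1},\qquad\bar U=EU .
$$
The diagonal blocks of $U$ are $U_{11}=\eta(t+FF^T)^{-1}$ and $U_{22}=-\eta(t+F^TF)^{-1}$. For observation $i$ in cell $j$,
$$
Z_i=(mn_j)^{-1/2}(e_ju_i^T+u_ie_j^T).
$$
Here $e_j$ is a coordinate vector of the first block, and $u_i$ is the centered vector $(\phi_1(X_i),\dots,\phi_q(X_i),\xi_i)$ in the second block. The covariance $C_j$ of $u_i$ satisfies $\|C_j\|\le C$ by (A.1), and $\|u_i\|^2\le Cq$. Consequently, for unit vectors $v,v'$,
$$
\|Z_i\|\le\tau:=C\sqrt{K/n},\qquad\sum_iE\|Z_iv\|^2\le C,\qquad\sum_iE(v^TZ_iv')^2\le C/m.\tag{A.6}
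$$

For a deterministic symmetric $M$, put $\mathcal S(M)=\sum_iE(Z_iMZ_i)$. Its block diagonal part is
$$
\mathcal S_0(M)=\operatorname{diag}_{j\le K}\big(m^{-1}\operatorname{tr}C_jM_{22}\big)\ \oplus\ m^{-1}\sum_{j\le K}(M_{11})_{jj}C_j .
$$
Its off-diagonal block has rows $m^{-1}(C_jM_{21}e_j)^T$. The Frobenius norm of that block is at most $C\|M\|m^{-1/2}$.

Let $U_i=(H-Z_i)^{-1}$, which does not depend on observation $i$. By (A.5), $\|U\|,\|U_i\|\le1/\eta$. Also $U-U_i=-UZ_iU_i$, which has norm $O(\tau)$. Let $Z_i'$ be a copy of $Z_i$ independent of the data, and put
$$
\delta_i=\|Z_iU_iv'\|,\qquad\delta_i'=\|Z_i'U_iv'\| .
$$
These have the same law. Since $\|(U-U_i)v'\|\le\delta_i/\eta$, we have $\delta_i'\le\|Z_i'Uv'\|+\tau\delta_i/\eta$. As $\tau\to0$, (A.6) gives $\sum_iE\delta_i^2\le C$.

Now $v^T(U-U_i)v'=-v^TU_iZ_iU_iv'+O(\tau\delta_i)$. The variable $v^TU_iZ_iU_iv'$ has the law of
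$$
v^TU_iZ_i'U_iv'=v^TUZ_i'Uv'+O(\tau(\delta_i+\delta_i')).
$$
The Efron–Stein inequality and (A.6) yield, uniformly in $v,v'$,
$$
\operatorname{Var}(v^TUv')\le\sum_iE\{v^T(U-U_i)v'\}^2\le C(m^{-1}+\tau^2)\to0.\tag{A.7}
$$

Similarly, because $E(Z_iU_i)=0$,
$$
\begin{aligned}
Ev^TZ_iUv'&=-Ev^TZ_iU_iZ_iU_iv'+O\big(\tau E[\|Z_iv\|\delta_i]\big),\\
Ev^TZ_iU_iZ_iU_iv'&=Ev^TZ_i'UZ_i'Uv'+O\big(\tau E[\|Z_i'v\|(\delta_i+\delta_i')]\big).
\end{aligned}
$$
By Cauchy–Schwarz the errors sum to $O(\tau)$. Taking expectations in $HU=I$ gives
$$
I=(EH)\bar U-E[\mathcal S(U)U]+o(1).
$$

Expand $C_j$ in its eigenvectors and apply (A.7). This shows that $m^{-1}\operatorname{tr}C_j(U-\bar U)_{22}\to0$ in $L^2$, uniformly in $j$. The same holds for the diagonal entries of $(U-\bar U)_{11}$. Hence $\sup_{\|v\|=1}E\|\mathcal S_0(U-\bar U)v\|\to0$, and
$$
\{EH-\mathcal S_0(\bar U)\}\bar U=I+o(1).
$$
The matrix in braces has the form in (A.5), with $M=\bar F$, with $A$ diagonal, and with $\eta I\preceq A,B\preceq CI$. Inverting it gives
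$$
\bar U_{11}=(A+\bar FB^{-1}\bar F^T)^{-1}+o(1),\qquad
-\bar U_{22}=(B+\bar F^TA^{-1}\bar F)^{-1}+o(1).\tag{A.8}
$$

**Step 2: the weights.** By (A.3), the singular values $s_l$ of $\bar F$ satisfy
$$
\sum_l\min(1,s_l^2)\le\sum_{l\le\min(K,q)}\min(1,2n\nu_l^2/m)=o(m).
$$
The last step uses Assumption 2.3(iii) if $0<c<\infty$, and $\min(K,q)=o(m)$ otherwise. The two inverses in (A.8) are therefore smaller than $A^{-1}$ and $B^{-1}$, respectively, by positive semidefinite matrices of trace $o(m)$.

Put $\omega_j=K/(m\eta A_{jj})\le1/t$. Substituting (A.8) in the definitions of $A$ and $B$ gives, uniformly in $j$,
$$
B/\eta=I+\frac1K\sum_j\omega_jC_j+o(1),\qquad
\eta A_{jj}=t+\frac1m\operatorname{tr}\{C_j(B/\eta)^{-1}\}+o(1).\tag{A.9}
$$
The matrix $C_j-(\Phi(p_j)\oplus0)$ has rank at most three and bounded norm, hence bounded trace norm. With $\psi_n=K^{-1}\sum_j\omega_jp_j$, it follows that
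$$
\eta A_{jj}=t+m^{-1}\operatorname{tr}\{\Phi(p_j)\Phi(1+\psi_n)^{-1}\}+o(1).
$$

The functions $p_j$ and $\psi_n$ are nonnegative, uniformly bounded and equicontinuous. The normalized trace is uniformly Lipschitz in these two functions for the supremum norm. So the convergence in Assumption 2.1(ii) is uniform over them.

Take any subsequence along which $\psi_n\to\psi$ uniformly. Along it, $\omega_j-\omega(w)\to0$ uniformly in $j$ and $w\in R_j$, where
$$
\omega(w)=\alpha\Big/\Big\{t+\beta\int\frac{p(x,w)}{1+\psi(x)}\,\kappa(dx)\Big\}.
$$
The cells have volume $1/K$, so the definition of $\psi_n$ gives $\psi=\bar\omega$. By Lemma 3.1(i), $\omega=\omega^t$. Thus, along the whole sequence,
$$
\max_j\sup_{w\in R_j}|\omega_j-\omega^t(w)|\to0.\tag{A.10}
$$

**Step 3: the null space.** Let $M_n=(B+\bar F^TA^{-1}\bar F)/\eta\succeq I$. By (A.7) and (A.8), bilinear forms of $t(t+F^TF)^{-1}$ and of $M_n^{-1}$ at fixed vectors differ by $o_p(1)$.

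Put $\tilde\omega=\omega^t/f_W$. For $f=(g,a)\in\mathcal H_n\oplus\mathbb R$, (A.9) and (A.10) give
$$
\langle f,M_nf\rangle=\Psi(f)+\Lambda_n(g)+o(\|f\|^2),
$$
where
$$
\Psi(f)=\|g\|^2+a^2+E[\tilde\omega(W)(g(X)+a\xi)^2],\qquad
\Lambda_n(g)=\sum_j\frac{n_j-1}{m\eta A_{jj}}(E_jg)^2\asymp\frac nm\|\Pi_KTg\|^2 .
$$
We claim that, for each $\ell\in L^2(X)\oplus\mathbb R$,
$$
\langle\ell,M_n^{-1}\ell\rangle=\max_{f\in\mathcal H_n\oplus\mathbb R}\{2\langle\ell,f\rangle-\langle f,M_nf\rangle\}
\ \to\ \max_{f\in\mathcal N\oplus\mathbb R}\{2\langle\ell,f\rangle-\Psi(f)\}.\tag{A.11}
$$

Each $g\in\mathcal N$ is a difference of two elements of $\Theta_I$. Assumption 2.3(ii) therefore provides $g_n\in\mathcal H_n$ with $g_n\to g$ and $\Lambda_n(g_n)\to0$. This gives the lower bound.

Conversely, the maximizers $(g_n,a_n)$ are bounded and satisfy $\Lambda_n(g_n)=O(1)$. Since $n/m\to\infty$, we have $Tg_n\to0$. Their weak limit points thus lie in $\mathcal N\oplus\mathbb R$. Weak lower semicontinuity of $\Psi$ gives the upper bound.

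Let $Q^+\ell$ be the maximizer on the right of (A.11). By polarization, bilinear forms of $t(t+F^TF)^{-1}$ converge in probability to those of $Q^+$. Note that $E[\tilde\omega(W)\mid X]=\bar\omega^t(X)$. Taking $\xi=0$ proves the assertion about $\hat Q_t$.

**Step 4: the mean.** Take $\ell=(0,1)$. The first-order conditions in $g$ give
$$
t(t+F^TF)^{-1}\ell=\hat a\,\big(-S_tz(\xi),\,1\big),\qquad
Q^+\ell=a\,\big(-Q_{\omega^t}E[\tilde\omega\xi\mid X],\,1\big).
$$
Here $\hat a\to^pa=\langle\ell,Q^+\ell\rangle>0$. Hence
$$
\langle h,S_tz(\xi)\rangle\to^p\langle h,Q_{\omega^t}E[\tilde\omega\xi\mid X]\rangle .
$$

Truncating $\varepsilon$ and subtracting the conditional mean given $W$ approximates it in $L^2$ by such $\xi$. By (A.2) and $\|S_t\|\le1/\eta$, the last display also holds for $\xi=\varepsilon$. Moreover, $\|y-Dg_n^*-z(\varepsilon)\|=\|z(g_0-g_n^*)\|=o_p(1)$ by (A.2). Identity (3.2) now gives
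$$
\langle h,\hat g_t\rangle\to^p\big\langle h,\ g_0+Q_{\omega^t}(E[\tilde\omega\varepsilon\mid X]-g_0)\big\rangle .
$$
Expanding $\|g_0+g\|^2+V_{\omega^t}(g_0+g)$ for $g\in\mathcal N$ shows that the function on the right is $\mu^t$. ∎

### A.4. Proof of Lemma 3.3

We also prove that $\|D-\bar D\|\le C$ with probability tending to one.

We use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1). Let $H=H_0+\sum_iZ_i$ be a $k\times k$ self-adjoint matrix, with $H_0$ deterministic and the $Z_i$ independent, centered and self-adjoint. Suppose
$$
\|Z_i\|\le\tau,\qquad\Big\|\sum_iEZ_i^2\Big\|\le\varsigma^2,\qquad
\sup_{\|v\|=\|v'\|=1}E|\langle v,(H-H_0)v'\rangle|^2\le\varsigma_*^2 .
$$
Let $H'$ be Gaussian with the same mean and entry covariances. The theorem states that, for every $x\ge0$, with probability at least $1-ke^{-x}$, the spectra of $H$ and $H'$ are within Hausdorff distance
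$$
C(\varsigma_*x^{1/2}+\tau^{1/3}\varsigma^{2/3}x^{2/3}+\tau x),
$$
where $C$ is universal.

Apply this to the matrix $H$ of Section A.3, with $F=D$, $\eta=1$ and $x=2\log m$. By (A.6) and $K\log^4n=o(n)$, the distance tends to zero.

The spectrum of $H$ consists of the numbers $\pm(1+s_l(D)^2)^{1/2}$, together with $+1$ if $K>q$, or $-1$ if $K<q$. On the half-line without this extra eigenvalue, the spectral point nearest zero determines the smallest singular value of $D$. Applying the theorem with $H_0=0$ compares the norms of the centered matrices. It therefore suffices to prove both claims for the Gaussian matrix $\Gamma$ with the mean and covariances of $D$.

Let $M$ be whichever of $\Gamma,\Gamma^T$ has $m$ rows. It has $r$ columns, with $\limsup r/m<1$. If $M=\Gamma$, let $v^\circ$ be $v$ with its first coordinate set to zero; otherwise let $v^\circ=v$. Since $\phi_1=1$, we have $(M-EM)v=(M-EM)v^\circ$.

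By (A.1), the covariance of $Mv$ is at most $\bar p\|v^\circ\|^2I/m$. Restricted to the last $m-1$ coordinates, it is at least $\underline p\|v^\circ\|^2I/m$. The upper bound and a union bound over $1/4$-nets of the two unit spheres give $\|M-EM\|\le C_1$ with probability tending to one, for some $C_1\ge1$.

Define $|v|^2=\|v^\circ\|^2+\|(EM)v\|^2$. For large $n$ we have $|v|\ge\|v\|$, because (A.3) gives $\|\bar Dv\|^2\ge nv_1^2/(2m)$. On the event $\|M-EM\|\le C_1$, we have $\|Mv\|\le2C_1|v|$ for all $v$.

Take a $\delta$-net of $\{|v|=1\}$ in the norm $|\cdot|$, with at most $(3/\delta)^r$ points. At a net point with $\|v^\circ\|\le1/(4C_1)$, the same event gives $\|Mv\|\ge1/2$. At any other net point, bounding the Gaussian density of $m-1$ coordinates gives
$$
P(\|Mv\|\le3C_1\delta)\le(C_2\delta)^{m-1},
$$
with $C_2$ independent of $\delta$.

Choose $\delta\le1/(6C_1)$ so small that $(3/\delta)^r(C_2\delta)^{m-1}\to0$. With probability tending to one, $\|Mv\|\ge3C_1\delta$ on the whole net. Then $\|Mv\|\ge C_1\delta|v|\ge C_1\delta\|v\|$ for all $v$. ∎

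### A.5. Proof of Theorem 4.1

Use the normalization $m=K$ throughout. Let $D_q$ have columns $z(\phi_1),\dots,z(\phi_q)$. Put
$$
q^*=\lceil K/\sqrt{\log K}\rceil,\qquad D=D_{q^*},\qquad e=y-Dg_n^* .
$$
Eventually $r_n<q^*$, and $\|e\|=O_p(1)$ by (A.2). We work on the event of Section A.4 for $D$. On this event,
$$
\|Dg\|\ge\gamma\|g\|\quad\text{and}\quad\|\bar Dg\|\le C\|Dg\|\qquad\text{for all }g\in\mathbb R^{q^*}.\tag{A.12}
$$

The marginal likelihood of dimension $q$ is
$$
\mathcal L_q=\det(I+\sigma^2KD_qD_q^T)^{-1/2}
\exp\Big(-\tfrac12\min_b\{K\|y-D_qb\|^2+\|b\|^2/\sigma^2\}\Big).
$$
Since $K\|D_{r_n}\|^2\le Cnr_n$ and $r_n\log n=o(K)$,
$$
\mathcal L_{r_n}\ge\exp\{-K\|e\|^2/2-o(K)\}.\tag{A.13}
$$
The determinant increases with $q$, so $\mathcal L_q\le(\sigma^2\gamma^2K)^{-q^*/2}$ for $q\ge q^*$. As $q^*\log K\succ K$ and $\log\bar q_n=o(K)$, the event $q\ge q^*$ has vanishing posterior probability.

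We show below that
$$
\lambda_n:=\sup_{g\ne0}\frac{|\langle Dg,e\rangle|}{\|Dg\|}\to^p0.\tag{A.14}
$$
Given this, every $g\in\mathbb R^{q^*}$ with $\|g-g_n^*\|\ge\delta/2$ satisfies
$$
\|y-Dg\|^2\ge\|e\|^2+\tfrac12\|D(g-g_n^*)\|^2-2\lambda_n^2\ge\|e\|^2+\gamma^2\delta^2/8-o_p(1).
$$
Summing over the dimensions below $q^*$ and comparing with (A.13) proves the theorem.

To prove (A.14), take $g_0=\mu_\infty$ in (1.1). The first-order condition for $\mu_\infty$ says that $\chi=E[\varepsilon/f_W(W)\mid X]$ is orthogonal to $\mathcal N$. So $\chi$ lies in the closure of the range of $T^*$.

Given $\theta>0$, choose $\zeta$ with $\|\chi-T^*\zeta\|\le\theta$. Choose also a bounded $\xi$ with $E(\xi\mid W)=0$ and $\|\xi-\varepsilon\|\le\theta$. Write $z=z(\xi)$ and $\Xi=D-\bar D$. By (A.2), $E\|e-z\|^2\le C\theta^2+o(1)$, with $C$ independent of $\theta$. Next,
$$
\langle Dg,z\rangle=\langle\bar Dg,z\rangle+\langle g,\Xi^Tz-E\Xi^Tz\rangle+\frac1K\sum_jE_j(g\xi).
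$$

The projection of $z$ on the range of $\bar D$ has mean square $O(q^*/K)$. The rows $(\Xi_j,z_j)$ are independent. Each is a normalized sum of independent bounded centered vectors, so $E\|\Xi_j\|^4=O((q^*/K)^2)$ and $Ez_j^4=O(K^{-2})$. Hence
$$
E\|\Xi^Tz-E\Xi^Tz\|^2\le\sum_jE\|\Xi_j\|^2z_j^2=O(q^*/K).
$$
By (A.12), the first two terms are $o_p(1)\|Dg\|$, uniformly in $g$.

The third term equals $E[g\xi/f_W]+o(\|g\|)$. Its absolute value is at most $\|\zeta\|\|Tg\|+(C\theta+o(1))\|g\|$. By (A.3) and (A.12),
$$
\|Tg\|\le\sqrt{2K/n}\,\|\bar Dg\|+\|T-\Pi_KT\|\|g\|=o(1)\|Dg\| .
$$
Letting $n\to\infty$ and then $\theta\to0$ proves (A.14). ∎
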